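# On the Nonsmooth Minimizers of the Nikaido-Isoda Reformulation of Player Convex Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a player convex generalized Nash game are the feasible zeros of the sum $V$ of the players' regularized gaps. Harms, Kanzow and Stein proved, under two constraint qualifications, that $V$ is Gâteaux differentiable at each constrained local minimizer outside two exceptional sets. For $C^1$ data we remove both qualifications, shrink both sets and obtain strict differentiability. We then determine the exceptions under a transversality condition which holds for almost every affine perturbation of $C^\infty$ constraints. At every local minimizer, each positive gap is strictly differentiable, even if some players violate the Slater condition. For $C^\infty$ data and almost every quadratic perturbation of the costs, the Slater condition and a count of active constraints decide whether a local minimizer of positive value is a point of nondifferentiability or a nondegenerate minimizer of a $C^\infty$ problem. For transversal constraints which are affine in each owner's variable, squaring the gaps removes all exceptions.

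**Key Words:** Generalized Nash equilibrium problem, gap function, strict differentiability, Slater condition, transversality, genericity.

**AMS subject classifications:** 91A10, 90C31, 49J52.

## 1 Introduction

A generalized Nash equilibrium problem (GNEP) has players $\nu=1,\dots,N$ with variables $x^\nu\in\mathbb R^{n_\nu}$ and costs $\theta_\nu:\mathbb R^n\to\mathbb R$, where $n=\sum_\nu n_\nu$ and $x=(x^\nu,x^{-\nu})$. There are finitely many constraints $g_i:\mathbb R^n\to\mathbb R$, $i\in I=I^1\cup\dots\cup I^N$. Player $\nu$ *owns* those in $I^\nu$ and minimizes $\theta_\nu(\cdot,x^{-\nu})$ over
$$X_\nu(x^{-\nu}):=\{u\in\mathbb R^{n_\nu}\mid g_i(u,x^{-\nu})\le 0,\ i\in I^\nu\}.$$
A point $x$ is an *equilibrium* if each $x^\nu$ solves this problem. A constraint with several owners is *shared*. The following hypothesis is in force in all statements.

**Assumption 1.1 (Player convexity and smoothness)** *For each $\nu$, the functions $\theta_\nu$ and $g_i$, $i\in I^\nu$, are continuously differentiable on $\mathbb R^n$ and convex in $x^\nu$.*

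The function of Nikaido and Isoda [13], regularized as in [5], turns such a game into the minimization of a nonsmooth function $V=\sum_\nu V_\nu$ over $W:=\{x\mid g_i(x)\le0,\ i\in I\}$, see [2]. Harms, Kanzow and Stein [7, Theorem 4.10] showed that $V$ is Gâteaux differentiable at every local minimizer outside two sets $D_1$ and $D_3$, which are recalled below. They assume the linear independence constraint qualification (LICQ) for the full gradients of each player's constraints, and the Abadie condition in $W$. Their theorem leaves open what happens on $D_1\cup D_3$.

An analogue for quasi-variational inequalities is given in [6]. Stein and Sudermann-Merx studied boundary points of the domain under complete convexity [16], and characterized smoothness in linear games by a cone condition [17]. Generic properties of equilibria were established by Dorsch, Jongen and Shikhman [1] and, for normalized equilibria, by Shikhman [14]. These do not concern minimizers with $V>0$. Closest in spirit to our main results is the theorem of Günzel, Jongen and Stein [4] on lower level regularity at the local minimizers of generic generalized semi-infinite programs. It cannot be applied here, since the same functions define both levels of our problem. Indeed, lower level degeneracy at a minimizer of $V$ can survive all small perturbations of the game.

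We show that such stable degeneracy has a single source, namely the players who already use a best response. We call them *settled*. Our results are as follows.

1. Under Assumption 1.1 alone, $V$ is strictly differentiable at each local minimizer outside a set which, under the hypotheses of [7], is contained in $D_1\cup D_3$ (Theorem 4.3).
2. Under a transversality condition on the constraints, for all costs and at every local minimizer, each unsettled player has a unique multiplier and a strictly differentiable gap (Theorem 5.5). Minimizers in $D_1\cup D_3$ are included. The condition holds for almost every affine perturbation of $C^\infty$ constraints.
3. Under the same condition, for $C^\infty$ data and almost every quadratic perturbation of the costs, we classify all local minimizers with $V>0$ (Theorem 6.1). If each settled player $\nu$ has a Slater point and at most $n_\nu$ active constraints, then $V$ is $C^\infty$ nearby and the minimizer is nondegenerate. Otherwise $V$ is not even Gâteaux differentiable there.

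Section 2 introduces the reformulation. Sections 3 and 4 treat continuity and differentiability and lead to the first result. The two main theorems are proved in Sections 5 and 6, followed by examples showing that the remaining exceptions are unavoidable. Section 7 contains final remarks.

## 2 Reformulation as a Sum of Gaps

Fix $\alpha>0$ and consider the strongly convex problems
$$Q_\nu(x):\qquad \min_u\ f_\nu(x,u):=\theta_\nu(u,x^{-\nu})+\tfrac\alpha2\|x^\nu-u\|^2\quad\text{s.t.}\quad u\in X_\nu(x^{-\nu}).$$
Let $\varphi_\nu(x)$ be the optimal value, which is $+\infty$ if the problem is infeasible. Otherwise let $y^\nu(x)$ be the solution and $z^\nu(x):=(y^\nu(x),x^{-\nu})$. The *gap* of player $\nu$ is $V_\nu:=\theta_\nu-\varphi_\nu:\mathbb R^n\to[-\infty,\infty)$, and the reformulation from [2] reads
$$P:\qquad \min\ V(x):=\sum_{\nu=1}^NV_\nu(x)\quad\text{s.t.}\quad x\in W.$$

For $x\in W$ the point $x^\nu$ is feasible for $Q_\nu(x)$, so strong convexity gives
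$$V_\nu(x)\ge\tfrac\alpha2\|x^\nu-y^\nu(x)\|^2. \tag{1}$$
The convex functions $f_\nu(x,\cdot)$ and $\theta_\nu(\cdot,x^{-\nu})$ have the same gradient at $x^\nu$. Hence $V_\nu(x)=0$, $y^\nu(x)=x^\nu$, and optimality of $x^\nu$ in the original problem of player $\nu$ are equivalent. In this case the player is *settled* at $x$, and otherwise *unsettled*. The equilibria are thus the zeros of $V$ in $W$.

We write $\nabla_\nu$ for the gradient with respect to $x^\nu$, and $w^\nu$ for the corresponding block of $w\in\mathbb R^n$. The active index sets are
$$I_0(x):=\{i\in I\mid g_i(x)=0\},\qquad I_0^\nu(x):=I_0(x)\cap I^\nu,\qquad J_\nu(x):=I_0^\nu(z^\nu(x)).$$
The Lagrangian of $Q_\nu(x)$ is $L_\nu(x,u,\gamma):=f_\nu(x,u)+\sum_{i\in I^\nu}\gamma_ig_i(u,x^{-\nu})$. The set $KKT_\nu(x)$ consists of all $\gamma\ge0$ which vanish outside $J_\nu(x)$ and satisfy $\nabla_uL_\nu(x,y^\nu(x),\gamma)=0$. For such $\gamma$ put
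$$\begin{aligned}v_\nu(x,\gamma)&:=\nabla\theta_\nu(x)-\nabla_xL_\nu(x,y^\nu(x),\gamma)\\&\phantom{:}=\nabla\theta_\nu(x)-\nabla\theta_\nu(z^\nu(x))-\sum_{i\in J_\nu(x)}\gamma_i\nabla g_i(z^\nu(x)).\end{aligned}\tag{2}$$
The second equality is [7, Lemma 4.6]. In block $\nu$ it is the KKT equation, and in the other blocks it holds by definition. Let $G_\nu(x):=\{v_\nu(x,\gamma)\mid\gamma\in KKT_\nu(x)\}$.

Player $\nu$ satisfies the *Slater condition* at $x$ if $g_i(u,x^{-\nu})<0$, $i\in I^\nu$, for some $u$. We call $Q_\nu(x)$ *nondegenerate* if the vectors $\nabla_\nu g_i(z^\nu(x))$, $i\in J_\nu(x)$, are linearly independent and the multiplier is positive on $J_\nu(x)$. The next lemma collects standard facts.

**Lemma 2.1** *Let $x\in W$.*

*(a) Player $\nu$ violates the Slater condition at $x$ if and only if $\sum_{i\in J_\nu(x)}\sigma_i\nabla_\nu g_i(z^\nu(x))=0$ for some nonzero $\sigma\ge0$. In that case $KKT_\nu(x)$ is not a singleton.*

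*(b) If $KKT_\nu(x)$ is nonempty and all its elements are positive on $J_\nu(x)$, then $Q_\nu(x)$ is nondegenerate.*

*(c) If the data are $C^\infty$ and $Q_\nu(x)$ is nondegenerate, then near $x$ the set $J_\nu$ is constant, and $y^\nu$, the multiplier and $V_\nu$ are $C^\infty$.*

**Proof.** (a) For convex constraints, the Slater condition is equivalent to the Mangasarian-Fromovitz condition at any given feasible point. Gordan's lemma gives the equivalence, and adding $\sigma$ to a multiplier produces another one.

(b) Given a linear dependence, one could move a multiplier along it until a component vanishes.

(c) The Hessian $\nabla_u^2L_\nu$ is positive definite. So the KKT equation and the active constraints form a system whose Jacobian in $(u,\gamma_{J_\nu(x)})$ is nonsingular. Its implicit solution stays feasible with positive multipliers, and is therefore optimal. □

## 3 Continuity and the Slater Condition

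As in [7], let $D_1$ be the set of $x\in W$ at which some player violates the Slater condition. To analyze these points we use the cone
$$R_\nu(x):=\Big\{w=\sum_{i\in J_\nu(x)}\sigma_i\nabla g_i(z^\nu(x))\ \Big|\ \sigma\ge0,\ w^\nu=0\Big\}.$$

**Lemma 3.1** *Let $\bar x\in W$ and $x_k\to\bar x$.*

*(a) We have $\limsup_kV_\nu(x_k)\le V_\nu(\bar x)$. If $V_\nu(x_k)\to V_\nu(\bar x)$, then $y^\nu(x_k)\to y^\nu(\bar x)$.*

*(b) Let $x_k=\bar x+t_kd_k$ with $t_k\searrow0$ and $d_k\to d$. If $w^\top d>0$ for some $w\in R_\nu(\bar x)$, then $\limsup_kV_\nu(x_k)<V_\nu(\bar x)$.*

**Proof.** (a) Consider a subsequence with $\varphi_\nu(x_k)\to\ell\in[-\infty,\varphi_\nu(\bar x)]$. Convexity gives
$$f_\nu(x,u)\ge\theta_\nu(x)-\|\nabla_\nu\theta_\nu(x)\|\,\|u-x^\nu\|+\tfrac\alpha2\|u-x^\nu\|^2,$$
so $y^\nu(x_k)$ is bounded along it. Each cluster point is feasible for $Q_\nu(\bar x)$ and has value $\ell$. Hence $\ell=\varphi_\nu(\bar x)$, and the cluster point is $y^\nu(\bar x)$. Both claims follow.

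(b) Otherwise, by (a), $y_k:=y^\nu(x_k)\to y^\nu(\bar x)$ along a subsequence. Let $\sigma$ represent $w$ and put $h:=\sum_i\sigma_ig_i$. The convex function $h(\cdot,\bar x^{-\nu})$ and its gradient vanish at $y^\nu(\bar x)$, so this function is nonnegative. Feasibility of $y_k$ and the mean value theorem yield
$$0\ge h(y_k,x_k^{-\nu})-h(y_k,\bar x^{-\nu})=t_k\big(w^\top d+o(1)\big),$$
a contradiction. □

Let $T_W(x)$ be the contingent cone to $W$ at $x$, and let $N_W(x):=\{w\mid w^\top d\le0\text{ for all }d\in T_W(x)\}$. Define
$$E_1:=\{x\in D_1\mid R_\nu(x)\subset N_W(x)\text{ for all }\nu\}.$$

**Proposition 3.2** *Every local minimizer $\bar x$ of $P$ satisfies $R_\nu(\bar x)\subset N_W(\bar x)$ for all $\nu$.*

**Proof.** Suppose that $w^\top d>0$ with $w\in R_\nu(\bar x)$ and $d\in T_W(\bar x)$. Choose $x_k=\bar x+t_kd_k\in W$ with $t_k\searrow0$ and $d_k\to d$. Lemma 3.1(b) for player $\nu$ and Lemma 3.1(a) for the others give $\limsup_kV(x_k)<V(\bar x)$, which contradicts minimality. □

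**Example 3.3** Let player 1 control $x_1$, with cost $x_1^2/2$ and constraint $x_1x_2-x_3\le0$. Let player 2 control $(x_2,x_3)$ without constraints. Then $D_1=\{(t,0,0)\mid t\in\mathbb R\}$. At $(t,0,0)$ the cone $R_1$ is generated by $(0,\alpha t/(1+\alpha),-1)$, and $N_W$ is generated by $(0,t,-1)$. Thus $E_1=\{0\}$ for every choice of $\theta_2$. ◊

## 4 Differentiability Properties

A function $f$ is *strictly differentiable* at $\bar x$ with gradient $v$ if $f(x')-f(x)=v^\top(x'-x)+o(\|x'-x\|)$ as $x,x'\to\bar x$. This implies Fréchet differentiability. The proof of the next lemma is the classical saddle point argument, cf. [9].

**Lemma 4.1** *Let $\bar x\in W$.*

*(a) Each $v\in G_\nu(\bar x)$ satisfies $V_\nu(x)\le V_\nu(\bar x)+v^\top(x-\bar x)+o(\|x-\bar x\|)$.*

*(b) If player $\nu$ satisfies the Slater condition at $\bar x$, then $G_\nu(\bar x)\ne\emptyset$ and $V_\nu$ is Lipschitz near $\bar x$. If in addition $G_\nu(\bar x)=\{v\}$, then $V_\nu$ is strictly differentiable at $\bar x$ with gradient $v$.*

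**Proof.** Let $\gamma\in KKT_\nu(x)$ and $y'=y^\nu(x')$. Then $\varphi_\nu(x')\ge L_\nu(x',y',\gamma)$ and $\varphi_\nu(x)\le L_\nu(x,y',\gamma)$. Hence, for some $\xi$ between $x$ and $x'$,
$$V_\nu(x')-V_\nu(x)\le\big(\nabla\theta_\nu(\xi)-\nabla_xL_\nu(\xi,y',\gamma)\big)^\top(x'-x).\tag{3}$$

(a) If the claim fails, there are $\varepsilon>0$ and $x_k\to\bar x$ with
$$V_\nu(x_k)>V_\nu(\bar x)+v^\top(x_k-\bar x)+\varepsilon\|x_k-\bar x\|.$$
Lemma 3.1(a) gives $y^\nu(x_k)\to y^\nu(\bar x)$. Now (3) with $x=\bar x$ and $x'=x_k$ yields a contradiction.

(b) Choose $\hat u$ and $\kappa>0$ with $g_i(\hat u,x^{-\nu})\le-\kappa$ for all $i\in I^\nu$ and all $x$ near $\bar x$. For fixed $t\in(0,1]$, the point $(1-t)y^\nu(\bar x)+t\hat u$ is feasible for $Q_\nu(x)$ when $x$ is close to $\bar x$. So $\limsup_{x\to\bar x}\varphi_\nu(x)\le\varphi_\nu(\bar x)$, and by Lemma 3.1(a) both $\varphi_\nu$ and $y^\nu$ are continuous at $\bar x$.

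Multipliers $\gamma\in KKT_\nu(x)$ exist near $\bar x$. They are bounded because $\kappa\|\gamma\|_1\le f_\nu(x,\hat u)-\varphi_\nu(x)$, and their cluster points for $x\to\bar x$ lie in the compact set $KKT_\nu(\bar x)$. Therefore (3) implies
$$V_\nu(x')-V_\nu(x)\le\max_{v\in G_\nu(\bar x)}v^\top(x'-x)+o(\|x'-x\|)\qquad(x,x'\to\bar x).$$
Exchanging $x$ and $x'$ completes the proof. □

**Proposition 4.2** *Let $\bar x\in W$, and for each $\nu$ let the full gradients $\nabla g_i(z^\nu(\bar x))$, $i\in J_\nu(\bar x)$, be linearly independent. If all sets $KKT_\nu(\bar x)$ are singletons, then $V$ is strictly differentiable at $\bar x$. Otherwise $V$ is not Gâteaux differentiable at $\bar x$.*

**Proof.** The first claim follows from Lemmas 2.1(a) and 4.1(b). Now let $V$ be Gâteaux differentiable at $\bar x$. If some player $\nu$ violated the Slater condition, linear independence would give $0\ne w\in R_\nu(\bar x)$. By Lemma 3.1, $V$ would then be discontinuous along the ray $\bar x+tw$, $t\ge0$.

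Thus all $G_\nu(\bar x)$ are nonempty. By Lemma 4.1(a), each $v\in\sum_\nu G_\nu(\bar x)$ satisfies $\nabla V(\bar x)^\top d\le v^\top d$ for all $d$, so $v=\nabla V(\bar x)$. Hence each $G_\nu(\bar x)$ is a singleton. By (2) and linear independence, so is each $KKT_\nu(\bar x)$. □

With $K_\nu(x):=\operatorname{span}\big(G_\nu(x)-G_\nu(x)\big)$ we define
$$E_3:=\{x\in W\setminus D_1\mid\{0\}\ne K_1(x)+\dots+K_N(x)\subset\operatorname{span}N_W(x)\}.$$

**Theorem 4.3** *Under Assumption 1.1, $V$ is strictly differentiable at every local minimizer of $P$ outside $E_1\cup E_3$.*

**Proof.** Let $\bar x$ be such a minimizer. Proposition 3.2 shows that $\bar x\notin D_1$. For any $v_\nu\in G_\nu(\bar x)$, Lemma 4.1(a) and minimality give $\sum_\nu v_\nu^\top d\ge0$ on $T_W(\bar x)$, that is, $-\sum_\nu v_\nu\in N_W(\bar x)$. This is an instance of the upper subgradient condition of Mordukhovich [12]. Varying one $v_\nu$ at a time, we obtain $K_\nu(\bar x)\subset\operatorname{span}N_W(\bar x)$ for all $\nu$. Since $\bar x\notin E_3$, all $K_\nu(\bar x)$ are trivial, and Lemma 4.1(b) applies. □

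**Remark 4.4** The set $D_3$ of [7] consists of those $x\in W$ at which some $KKT_\nu(x)$ is not a singleton and, for every such $\nu$,
$$\operatorname{span}\{\nabla g_i(x)\mid i\in I_0(x)\}\cap\operatorname{span}\{\nabla g_i(z^\nu(x))\mid i\in J_\nu(x)\}\ne\{0\}.$$
Assume the hypotheses of [7, Theorem 4.10] and let $x\in E_3$. By the Abadie condition the first span equals $\operatorname{span}N_W(x)$, so $K_\nu(x)$ lies in both spans. By LICQ it is nontrivial whenever $KKT_\nu(x)$ is not a singleton. Hence $E_3\subset D_3$, and Theorem 4.3 contains that result.

The inclusion can be strict. In [7, Example 4.5] with $0<\alpha<1/\sqrt2$, the point $(1,1)/\sqrt2$ lies in $D_3$. There $K_2=\mathbb R(1,0)$ and $\operatorname{span}N_W=\mathbb R(1,1)$, so it does not lie in $E_3$. ◊

## 5 Differentiability under Transversal Constraints

The proof of Theorem 4.3 gives no differentiability information on $D_1$. A player without a Slater point may have no multiplier, and that player's gap may have a convex kink which offsets a concave kink of another gap. We overcome this by passing to a manifold on which such players can be disregarded.

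A *pattern* consists of a set $A\subset I$, disjoint sets $F$ and $M$ of players, nonempty sets $B_\mu\subset A\cap I^\mu$ for $\mu\in F$, and sets $J_\nu\subset I^\nu$ for $\nu\in M$. It defines the following system in $(x,\sigma,u)$:
$$g_i(x)=0,\qquad i\in A,\tag{4}$$
$$\sum_{i\in B_\mu}\sigma_i^\mu\nabla_\mu g_i(x)=0,\qquad\mu\in F,\tag{5}$$
$$\sum_{i\in B_\mu}\sigma_i^\mu-1=0,\qquad\mu\in F,\tag{6}$$
$$g_j(u^\nu,x^{-\nu})=0,\qquad j\in J_\nu,\ \nu\in M.\tag{7}$$
Let $H(x,\sigma)$ denote the left-hand side of (4)–(6).

**Assumption 5.1 (Transversality)** *The constraints are $C^2$. For every pattern, the Jacobian of (4)–(7) has full row rank at each solution with $u^\nu\ne x^\nu$ for all $\nu\in M$.*

The assumption involves neither the costs nor $\alpha$. For $F=M=\emptyset$ it is LICQ, so it makes Proposition 4.2 applicable throughout $W$.

We will use the *parametric transversality theorem* [3, Chapter 2, §3]: if $0$ is a regular value of a $C^\infty$ map $\Psi(s,p)$ on a product of open sets, then for almost every $p$ it is a regular value of $\Psi(\cdot,p)$. For such $p$, a system with more equations than unknowns has no solution.

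**Proposition 5.2** *Let the $g_i$ be $C^\infty$. For almost every $(a,b)$, Assumption 5.1 holds for the constraints*
$$g_i(x)+b_i+\sum_{\nu:\ i\in I^\nu}(a_i^\nu)^\top x^\nu,\qquad i\in I.$$

**Proof.** Regard $(a,b)$ as additional variables and fix a solution with $u^\nu\ne x^\nu$, $\nu\in M$. It suffices to show that the total derivative is onto. Varying $(a,b)$ adds to $g_i(\xi)$ an affine function of its owners' variables. We use four variations.

- For $\nu\in M$ and $j\in J_\nu$, add $(u^\nu-x^\nu)^\top(\xi^\nu-x^\nu)$ to $g_j$. Since $\nu\notin F$, only row $(j,\nu)$ of (7) changes, namely by $\|u^\nu-x^\nu\|^2>0$.
- For $i\in A$, add a constant to $g_i$. This changes row $i$ of (4), and otherwise only (7).
- For $\mu\in F$, pick $i\in B_\mu$ with $\sigma_i^\mu\ne0$ and add $c^\top(\xi^\mu-x^\mu)$ to $g_i$. Since $\mu\notin M$, only block $\mu$ of (5) changes, namely by the arbitrary vector $\sigma_i^\mu c$.
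- Vary one $\sigma_i^\mu$. This changes row $\mu$ of (6), and otherwise only (5).

Together these variations span the whole image space. □

These perturbations preserve linearity and joint convexity. Shared constraints remain shared, and a private constraint of one player acquires no dependence on the others.

**Lemma 5.3** *Let Assumption 5.1 hold, let $\bar x\in W$ and $H(\bar x,\bar\sigma)=0$, and let $\nu\notin F$ be unsettled at $\bar x$. Suppose that $w=\sum_{j\in J_\nu(\bar x)}\eta_j\nabla g_j(z^\nu(\bar x))$ satisfies $w^\nu=0$, and that $w^\top d=0$ for all $(d,\delta)\in\ker DH(\bar x,\bar\sigma)$. Then $\eta=0$.*

**Proof.** Take $M=\{\nu\}$, $J_\nu=J_\nu(\bar x)$ and $u^\nu=y^\nu(\bar x)\ne\bar x^\nu$. Since $w^\nu=0$, the gradient of $\sum_j\eta_jg_j(u^\nu,x^{-\nu})$ with respect to $(x,\sigma,u^\nu)$ is $(w,0,0)$. By hypothesis it is a linear combination of the gradients of (4)–(6). Full row rank forces $\eta=0$. □

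The next proposition is the key step. The idea of viewing Fritz John points together with their multipliers as a manifold is taken from [1].

**Proposition 5.4** *Let Assumption 5.1 hold and let $\bar x$ be a local minimizer of $P$. Put $A=I_0(\bar x)$, let $F$ be the set of players violating the Slater condition at $\bar x$, and let $M$ be the set of unsettled players. Then $F\cap M=\emptyset$. Moreover, there are sets $B_\mu$ and a vector $\bar\sigma>0$ such that $H(\bar x,\bar\sigma)=0$, $D_\sigma H(\bar x,\bar\sigma)$ is injective, and*
$$\sum_{\nu\in M}v_\nu^\top d=0\quad\text{for all }v_\nu\in G_\nu(\bar x)\text{ and all }(d,\delta)\in\ker DH(\bar x,\bar\sigma).\tag{8}$$

**Proof.** *Step 1.* Suppose that $\nu\in F\cap M$. Lemma 2.1(a) gives $\sigma\ne0$ representing some $w\in R_\nu(\bar x)$, and $w\in N_W(\bar x)$ by Proposition 3.2. By LICQ, the subspace $\ker Dg_A(\bar x)$ lies in $T_W(\bar x)$, so $w$ is orthogonal to it. Lemma 5.3, applied with $H=g_A$, gives $\sigma=0$, a contradiction.

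Hence $z^\mu(\bar x)=\bar x$ for $\mu\in F$. For each such $\mu$, choose a vector $\bar\sigma^\mu$ as in Lemma 2.1(a) with component sum one and minimal support $B_\mu$. Then $H(\bar x,\bar\sigma)=0$. Moving $\bar\sigma$ along a nonzero kernel vector of $D_\sigma H(\bar x,\bar\sigma)$ would reduce a support, so this map is injective.

*Step 2.* The function $\Phi:=\sum_{\nu\notin F}V_\nu$ is continuous near $\bar x$ by Lemma 4.1(b), and $\Phi(\bar x)=V(\bar x)$ by Step 1. We claim that
$$\Phi(x)\ge\Phi(\bar x)\quad\text{for all }(x,\sigma)\in H^{-1}(0)\text{ near }(\bar x,\bar\sigma).\tag{9}$$
Choose an open neighborhood $U$ of $(\bar x,\bar\sigma)$ on which $\Phi$ is continuous, $\sigma>0$, $g_i(x)<0$ for $i\notin A$, and $V(x)\ge V(\bar x)$ whenever $x\in W$. Let $h$ be the continuous map which has $\nabla_\mu\theta_\mu$ in block $\mu$ of (5) and zeros in the rows of (4) and (6).

Fix $(x,\sigma)\in U\cap H^{-1}(0)$. As $DH(x,\sigma)$ is onto, there is a continuous map $\tau$ from a closed ball around $0$ into $U$ with $\tau(0)=(x,\sigma)$ and $H(\tau(r))=r$. For small $\varepsilon>0$, the map $r\mapsto-\varepsilon h(\tau(r))$ sends this ball into itself. By Brouwer's theorem it has a fixed point $r_\varepsilon$, and $r_\varepsilon=O(\varepsilon)$.

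The points $(x_\varepsilon,\sigma_\varepsilon):=\tau(r_\varepsilon)$ converge to $(x,\sigma)$. They satisfy $g_A(x_\varepsilon)=0$ and
$$\varepsilon\nabla_\mu\theta_\mu(x_\varepsilon)+\sum_{i\in B_\mu}\sigma_{\varepsilon,i}^\mu\nabla_\mu g_i(x_\varepsilon)=0,\qquad\mu\in F.$$
Thus $x_\varepsilon\in W$. After division by $\varepsilon$ these are KKT conditions, so every player in $F$ is settled at $x_\varepsilon$. Therefore $\Phi(x_\varepsilon)=V(x_\varepsilon)\ge V(\bar x)$, and $\varepsilon\to0$ proves (9).

*Step 3.* Each $(d,\delta)\in\ker DH(\bar x,\bar\sigma)$ is the velocity of a $C^1$ curve in $H^{-1}(0)$ through $(\bar x,\bar\sigma)$. Choose any $v_\nu\in G_\nu(\bar x)$, $\nu\notin F$. Along the curve, (9) and Lemma 4.1(a) give
$$0\le t\sum_{\nu\notin F}v_\nu^\top d+o(|t|)$$
for both signs of $t$, so the sum vanishes. For a settled player, (2) shows that $v_\nu$ is a combination of the $\nabla g_i(\bar x)$, $i\in A$, whence $v_\nu^\top d=0$. This leaves (8). □

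We arrive at our first main result, which excludes no local minimizer.

**Theorem 5.5** *Let Assumptions 1.1 and 5.1 hold, and let $\bar x$ be any local minimizer of $P$.*

*(a) Every unsettled player $\nu$ satisfies the Slater condition and has exactly one multiplier, and $V_\nu$ is strictly differentiable at $\bar x$.*

*(b) If every settled player has exactly one multiplier, then $V$ is strictly differentiable at $\bar x$. Otherwise $V$ is not Gâteaux differentiable at $\bar x$.*

**Proof.** (a) The Slater condition holds by Proposition 5.4, so multipliers exist. Let $\gamma,\gamma'\in KKT_\nu(\bar x)$ and put
$$w:=v_\nu(\bar x,\gamma')-v_\nu(\bar x,\gamma)=\sum_{j\in J_\nu(\bar x)}(\gamma_j-\gamma_j')\nabla g_j(z^\nu(\bar x)).$$
The KKT equations give $w^\nu=0$. Subtracting two instances of (8) gives $w^\top d=0$ for all $(d,\delta)\in\ker DH(\bar x,\bar\sigma)$. So $\gamma=\gamma'$ by Lemma 5.3, and Lemma 4.1(b) applies.

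(b) Combine (a) with Proposition 4.2. □

Since only vanishing gaps can cause nondifferentiability, it can be removed by flattening the gaps at zero. For a function $\rho$ with $\rho=0$ on $[-\infty,0]$ and $\rho>0$ on $(0,\infty)$, put $V^\rho:=\sum_\nu\rho\circ V_\nu$. This function is finite on $\mathbb R^n$, and its zeros in $W$ are still the equilibria.

**Corollary 5.6** *Let Assumptions 1.1 and 5.1 hold. Then $V^\rho$ is Fréchet differentiable at every one of its local minimizers on $W$ in each of the following cases:*

*(a) every constraint is affine in the variable of each of its owners, and $\rho(t)=t^2$ for $t>0$;*

*(b) every constraint is real analytic in the variable of each of its owners, and $\rho(t)=e^{-1/t}$ for $t>0$.*

**Proof.** Let $\bar x$ be such a minimizer. On $\mathbb R$ the function $\rho$ is $C^1$ and nondecreasing, with $\rho'>0$ on $(0,\infty)$. Hence $\rho\circ V_\nu$ is upper semicontinuous at $\bar x$, and it satisfies Lemma 4.1(a) with $\rho'(V_\nu(\bar x))v$ in place of $v$. For unsettled players it also satisfies Lemma 3.1(b), which Proposition 5.4 needs for these players only. The proofs of Proposition 5.4 and Theorem 5.5(a) therefore apply to $V^\rho$, with positive factors $\rho'(V_\nu(\bar x))$ in (8). So the terms of the unsettled players are differentiable at $\bar x$.

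Let $\nu$ be settled. We use the error bound
$$\operatorname{dist}\big(u,X_\nu(\bar x^{-\nu})\big)\le C\Big(\sum_{i\in I^\nu}\max\{0,g_i(u,\bar x^{-\nu})\}\Big)^\beta$$
for $u$ in a bounded set. It holds with $\beta=1$ for affine inequalities [8], and with some $\beta\in(0,1]$ for analytic ones [11].

Consider points $x\to\bar x$ with $V_\nu(x)\ge0$. Lemma 3.1(a) gives $y^\nu(x)\to\bar x^\nu$, so $g_i(y^\nu(x),\bar x^{-\nu})\le C'\|x-\bar x\|$ for $i\in I^\nu$. Hence some $\hat u\in X_\nu(\bar x^{-\nu})$ lies within $O(\|x-\bar x\|^\beta)$ of $y^\nu(x)$. Since $\theta_\nu(\bar x)\le\theta_\nu(\hat u,\bar x^{-\nu})$, we obtain
$$V_\nu(x)\le\theta_\nu(x)-\theta_\nu(z^\nu(x))\le C''\|x-\bar x\|^\beta.$$
In both cases it follows that $\rho(V_\nu(x))=O(\|x-\bar x\|^2)$ on a full neighborhood of $\bar x$. □

## 6 Smoothness for Almost All Costs

We call a local minimizer $\bar x$ of $P$ *regular* if $V$ is $C^\infty$ near $\bar x$ and $P$ satisfies LICQ, strict complementarity and the second order sufficient condition at $\bar x$.

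Let $\mathcal Q$ be the set of tuples $q=(q_1,\dots,q_N)$ of quadratic polynomials on $\mathbb R^n$ such that $q_\nu$ is strictly convex in $x^\nu$. This is an open cone in a finite-dimensional space, and adding $q_\nu$ to $\theta_\nu$ preserves Assumption 1.1. The use of finite-dimensional perturbations to obtain generic optimality conditions goes back to Spingarn and Rockafellar [15]. For the method of counting equations and unknowns, see also [10].

Our second main result follows. Part (c) is the counterpart, for the present perturbations, of the generic nondegeneracy of equilibria in [1].

**Theorem 6.1** *Let Assumptions 1.1 and 5.1 hold, let all data be $C^\infty$, and fix $\alpha>0$. For almost every $q\in\mathcal Q$, the following holds at every local minimizer $\bar x$ of the problem $P$ with costs $\theta_\nu+q_\nu$.*

*(a) For every unsettled player, $Q_\nu(\bar x)$ is nondegenerate and $V_\nu$ is $C^\infty$ near $\bar x$.*

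*(b) Let $V(\bar x)>0$. If every settled player $\mu$ satisfies the Slater condition and $|I_0^\mu(\bar x)|\le n_\mu$, then $\bar x$ is regular. Otherwise $V$ is not Gâteaux differentiable at $\bar x$.*

*(c) If $V(\bar x)=0$ and no shared constraint is active at $\bar x$, then $\bar x$ is regular.*

**Proof.** We write $\theta_\nu$ for the perturbed costs.

*Step 1: parametrizations.* For each choice of $A$, $F$ and $(B_\mu)$, the zeros of $H$ at which $D_\sigma H$ is injective form a $C^\infty$ manifold. If nonempty, it has dimension
$$k=n-|A|+\sum_{\mu\in F}(|B_\mu|-n_\mu-1).\tag{10}$$
Its projection to the $x$-space is an immersion. Cover it by countably many local parametrizations and denote their $x$-components by $\chi(s)$, with $s$ in an open subset of $\mathbb R^k$. These maps do not depend on $q$, and $D\chi(s)^\top$ is onto.

*Step 2: three systems.* Fix $\chi$ and disjoint sets $M,S$ of players outside $F$. Fix also $C_\nu\subset J_\nu\subset I^\nu$ for $\nu\in M$, $C_\mu\subset I^\mu$ for $\mu\in S$, and $A'\subset A$. Put $x=\chi(s)$, $z^\nu=(u^\nu,x^{-\nu})$ and
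$$v:=\sum_{\nu\in M}\Big(\nabla\theta_\nu(x)-\nabla\theta_\nu(z^\nu)-\sum_{j\in C_\nu}\gamma_j^\nu\nabla g_j(z^\nu)\Big).$$
On the open set where $u^\nu\ne x^\nu$ for all $\nu\in M$, consider the equations
$$g_j(z^\nu)=0,\qquad j\in J_\nu,\ \nu\in M,\tag{11}$$
$$\nabla_\nu\theta_\nu(z^\nu)+\alpha(u^\nu-x^\nu)+\sum_{j\in C_\nu}\gamma_j^\nu\nabla_\nu g_j(z^\nu)=0,\qquad\nu\in M,\tag{12}$$
$$\nabla_\mu\theta_\mu(x)+\sum_{j\in C_\mu}\gamma_j^\mu\nabla_\mu g_j(x)=0,\qquad\mu\in S,\tag{13}$$
$$D\chi(s)^\top v=0,\tag{14}$$
$$v-\sum_{\mu\in S}\sum_{j\in C_\mu}\gamma_j^\mu\nabla g_j(x)+\sum_{i\in A'}\lambda_i\nabla g_i(x)=0.\tag{15}$$
With
$$e:=\sum_{\nu\in M}(|C_\nu|-|J_\nu|)+\sum_{\mu\in S}(|C_\mu|-n_\mu)$$
we form the following systems. The *excess* is the number of unknowns minus the number of equations.

| System | Case | Equations | Unknowns | Excess |
|---|---|---|---|---|
| I | $M\ne\emptyset$ | (11)–(14) | $s,u,\gamma$ | $e$ |
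| II | $M\ne\emptyset$ | (11)–(13), (15) | $s,u,\gamma,\lambda$ | $e+k+\lvert A'\rvert-n$ |
| III | $M=\emptyset$ | (13) | $s,\gamma$ | $e+k$ |

When $q$ is treated as a further variable, zero is a regular value of each system. Indeed, (11) does not involve $q$, and its derivative in $(s,u)$ is onto by Assumption 5.1. For $x\ne z^\nu$, the map
$$q_\nu\mapsto\big(\nabla q_\nu(z^\nu),\ \nabla q_\nu(x)-\nabla q_\nu(z^\nu)\big)$$
from the quadratic polynomials to $\mathbb R^{2n}$ is onto, since a symmetric matrix can send $x-z^\nu$ to any vector. So the $q_\nu$, $\nu\in M$, produce arbitrary independent changes in (12) and in $v$. The $q_\mu$, $\mu\in S$, occur only in (13) and change it arbitrarily.

There are countably many systems. Hence, for almost every $q$, each of them has a Jacobian of full row rank at all its solutions. In particular, *every solvable system has nonnegative excess.*

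Fix such a $q$ and a local minimizer $\bar x$. Take $A,F,M,B_\mu$ and $\bar\sigma$ from Proposition 5.4, and a parametrization covering $(\bar x,\bar\sigma)$ at $s=\bar s$. Set $J_\nu=J_\nu(\bar x)$ and $u^\nu=y^\nu(\bar x)$. By (2) and (8), equation (14) holds for every choice of multipliers of the players in $M$. Below, $C_\nu$ is always the support of the chosen multiplier.

*Step 3: proof of (a).* Let $M\ne\emptyset$. Any multipliers of the unsettled players solve System I with $S=\emptyset$. Thus $e\ge0$, which forces $C_\nu=J_\nu$ for all $\nu\in M$. Lemma 2.1(b) and (c) give the claim.

*Step 4: proof of (b).* Here $M\ne\emptyset$. Let $\mu\notin F$ be settled. System I with $S=\{\mu\}$ shows that
$$\text{every element of }KKT_\mu(\bar x)\text{ has at least }n_\mu\text{ positive components.}\tag{16}$$
Suppose that $|I_0^\mu(\bar x)|>n_\mu$ and that the multiplier is unique. Uniqueness makes the vectors $\nabla_\mu g_j(\bar x)$ on its support linearly independent, so by (16) they form a basis of $\mathbb R^{n_\mu}$. Expressing a further active gradient in this basis and giving it a small positive weight produces a second multiplier, a contradiction. For $\mu\in F$, the set $KKT_\mu(\bar x)$ is not a singleton by Lemma 2.1(a). Theorem 5.5(b) now yields the second assertion of (b).

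For the first assertion we have $F=\emptyset$, so $\chi$ parametrizes $\{g_A=0\}$ near $\bar x$ and $k=n-|A|$. By (16) and Lemma 2.1(b), each settled player $\mu$ has a nondegenerate problem with exactly $n_\mu$ active constraints. Together with (a), this shows that $V$ is $C^\infty$ near $\bar x$.

By LICQ, $P$ has a unique multiplier $\lambda\ge0$. Let $A'$ be its support and let $S$ be the set of all settled players. By (2) and Lemma 4.1(b), the KKT equation of $P$ is (15). So System II is solvable with $e=0$, and $|A'|\ge|A|$. This is strict complementarity.

For $s$ near $\bar s$, each block of (13) is a nonsingular square linear system in $\gamma^\mu$ with a positive solution. Hence the settled players remain settled at $\chi(s)$, and $V\circ\chi=\sum_{\nu\in M}V_\nu\circ\chi$.

Now consider System I with $S=\emptyset$. It is square, so its Jacobian is nonsingular. Solving (11) and (12) for $(u,\gamma)$ as in Lemma 2.1(c) turns the left-hand side of (14) into $\nabla(V\circ\chi)(s)$. Thus $\nabla^2(V\circ\chi)(\bar s)$ is a Schur complement in that Jacobian and is nonsingular. By minimality it is positive definite. Under LICQ and strict complementarity, this is the second order sufficient condition.

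*Step 5: proof of (c).* Here $M=\emptyset$. Let $S$ consist of all players outside $F$, and choose any multipliers for them. System III is solvable, so (10) gives
$$0\le e+k=\sum_{\mu\in F}|B_\mu|+\sum_{\mu\in S}|C_\mu|-|A|-|F|.$$
The sets $B_\mu$ and $C_\mu$ lie in the sets $I_0^\mu(\bar x)$, which partition $A$ by hypothesis. Hence $F=\emptyset$ and $C_\mu=I_0^\mu(\bar x)$ for all $\mu$. By Lemma 2.1, all problems $Q_\mu(\bar x)$ are nondegenerate and $V$ is $C^\infty$ near $\bar x$. By (2), the multiplier of $P$ consists of the players' multipliers, so strict complementarity holds.

System III is now square with a nonsingular Jacobian. For $x=\chi(s)$ near $\bar x$, let $y(x)$ and $\gamma(x)$ collect the solutions and multipliers of the problems $Q_\mu(x)$. Their KKT equations show that the residual of (13) at $(s,\gamma(x))$ is $O(\|y(x)-x\|)$. The inverse function theorem and (1) yield
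$$\|s-\bar s\|^2\le C\|y(x)-x\|^2\le\frac{2C}{\alpha}V(\chi(s)).$$
So $\nabla^2(V\circ\chi)(\bar s)$ is positive definite, and $\bar x$ is regular. □

The next examples show that the remaining exceptions occur on open sets of perturbations $(a,b,q)$.

**Example 6.2** Take two scalar players, where $\theta_1(x)=x_1$ and player 2 is unconstrained. Consider two choices for the constraints of player 1 and the cost of player 2.

(i) For $g_1=x_2-x_1$, $g_2=-x_2-x_1$ and $\theta_2=(1+x_1)x_2$, we get $V_2=(1+x_1)^2/(2\alpha)$.

(ii) For $g_1=x_1-x_2$, $g_2=-x_1-x_2$ and $\theta_2=(1+x_2)^2/2$, we get $V_2=(1+x_2)^2/(2+2\alpha)$.

In both cases $W$ is a pointed cone, $\nabla V_2(0)^\top d>0$ for all $d\in W\setminus\{0\}$, and $V_1\ge0=V_1(0)$ on $W$. So the vertex is a strict local minimizer with $V>0$. In (i) the settled player has a segment of multipliers, and in (ii) that player's strategy set is a single point. By Proposition 4.2, $V$ is not Gâteaux differentiable at the vertex. After any sufficiently small perturbation, all these properties hold at the displaced vertex. Hence both exceptions in Theorem 6.1(b) are stable.

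In (i), now give player 1 a second, unconstrained variable $t$ and the cost $x_1+t$. This adds the constant $1/(2\alpha)$ to $V_1$. The player becomes unsettled, while the local minimizer, the kink and LICQ remain. Thus Assumption 5.1 cannot be replaced by LICQ in Theorem 5.5(a). ◊

**Example 6.3** Let player 1 control $x_1$ with cost $x_1$, and let player 2 control $(x_2,x_3)$ with cost $-x_2-x_3$. They share the constraints $x_2-x_1\le0$ and $x_3-x_1\le0$. Player 2 is settled exactly when both constraints are active. At these points player 1 is settled too, with a segment of multipliers. By Proposition 4.2, $V$ is nondifferentiable at *every* equilibrium. Within any fixed ball around the origin, the same reasoning applies after all sufficiently small perturbations. So the restriction in Theorem 6.1(c) is necessary, even for jointly convex games. ◊

## 7 Final Remarks

For transversal constraints, only players who already use a best response can make $V$ nondifferentiable at a local minimizer. For $C^\infty$ data without shared constraints, Proposition 5.2 and Theorem 6.1 classify all local minimizers of almost every perturbed game, and all its equilibria are regular. This confirms, for such games, the expectation of differentiability at solutions which underlies the numerical approach of [7]. Example 6.3 shows that the expectation can fail stably when constraints are shared.

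At equilibria with active shared constraints we obtain only the first order criterion of Theorem 5.5(b). Likewise, Corollary 5.6 asserts differentiability at the minimizers, and not on neighborhoods of them. We have not examined the numerical performance of $V^\rho$.
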